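# Improving particle smoothers with a number of MCMC passes that does not depend on the number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoother of Dubarry and Douc (2011) moves each of $N$ particle paths by $k$ Metropolis-within-Gibbs passes. It is known to obey the central limit theorem of an independent sample when the passes are geometrically ergodic and $k$ exceeds a multiple of $\ln N$. We show that, for the usual initial smoothers, any $k\to\infty$ is enough, with no rate of ergodicity and for every square integrable function. If a power of the kernel is Hilbert–Schmidt, the whole population approaches an independent sample in total variation, uniformly in $N$. We also prove a converse. For strongly mixing models we give bounds valid for every horizon $T$. A number of passes of order $\ln T$ always suffices, and after backward simulation with $T=O(N)$ the number of passes depends on neither $N$ nor $T$. Examples show that these thresholds are attained.

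## 1. Introduction

In a *hidden Markov model*, a Markov chain $\{X_t\}_{t\ge0}$ is seen only through observations $\{Y_t\}_{t\ge 0}$ that are independent given the chain. The state space $\mathbb X$ carries a countably generated $\sigma$-field and a $\sigma$-finite measure $\lambda$, written $\mathrm dx$. The chain has initial density $\chi$ and transition density $m$. We fix observations $y_0,\dots,y_T$ and denote by $g_t(x)$ the density of $y_t$ given $X_t=x$. The functions $g_t$ are assumed positive and bounded.

Our target is the smoothing distribution $\Pi$, the law of $X_0,\dots,X_T$ given the observations. The *Filter-Smoother* of Kitagawa (1996) approximates it by the ancestral lines of a particle filter, which coalesce at early times. *Forward Filtering Backward Smoothing* (FFBS; Doucet et al., 2000) avoids this by reweighting all paths through the particles. Paths can be drawn from the FFBS approximation by backward simulation (Godsill et al., 2004), at a cost linear in the number $N$ of particles for strongly mixing models (Douc et al., 2011). The asymptotic variances of these methods are complicated. Single-run estimators of them are given by Chan and Lai (2013), Lee and Whiteley (2018) and Janati El Idrissi et al. (2024).

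Dubarry and Douc (2011), building on Gilks and Berzuini (2001), instead move each path by $k$ passes of a Metropolis-within-Gibbs sampler. They call the result the Metropolis–Hastings Improved Particle Smoother (MH-IPS). Their main theorem assumes $V$-geometric ergodicity with rate $\beta_0$, and
$$
k-\frac{\ln N}{2|\ln\beta_0|}\longrightarrow\infty. \tag{1}
$$
It concludes that, if $h^2/V$ is bounded, the average of $h$ over the paths has the same Gaussian limit as for independent draws from $\Pi$. The cost is of order $N\ln N$, and $T$ is fixed.

The logarithm remains in later comparisons of particles with independent draws. Marion et al. (2023) run each chain to a total variation accuracy of order $1/N$; see also Le Fay et al. (2026, Theorem 2.2). Under strong mixing, Karjalainen et al. (2023) bound the distance to $\Pi$ of the conditional backward sampling particle filter by $Tr^{-k}$ with $r>1$. For $N$ copies this gives a number of iterations of order $\ln(NT)$. Bounds with a fixed number of moves, such as those of Schweizer (2012), control the mean square error but do not give the limit law of an independent sample.

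Is the logarithm needed? Can the whole population be treated as an independent sample? What happens when $T$ grows with $N$? Condition (1) makes each chain forget an arbitrary starting point. A particle smoother, however, is already accurate to order $N^{-1/2}$, so the passes only have to shrink the constant in front of this rate. Starting from this observation we obtain three results.

- Condition (1) can be replaced by $k\to\infty$, geometric ergodicity by ergodicity, and the growth condition on $h$ by $\Pi h^2<\infty$ (Theorem 1).
- The joint law of all $N$ paths tends to $\Pi^{\otimes N}$ in total variation, uniformly in $N$, if a power of the kernel is Hilbert–Schmidt. For the Filter-Smoother with $g_T$ bounded below, this condition is also necessary (Theorem 2).
- Under strong mixing, Berry–Esseen and total variation bounds hold for all $N$, $T$ and $k$, with no structural assumption on $h$ (Theorem 3).

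The closest work we know to the second result is that of Han and Niles-Weed (2024). They bound, independently of the sample size, the divergence between a noisy random permutation of fixed points and its i.i.d. counterpart.

Section 2 recalls the algorithm and Section 3 states the results. Section 4 applies them to the Linear Gaussian and Stochastic Volatility Models and gives lower bounds. The proofs are in the Appendix.

## 2. The population of paths and its MH-improvement

Write $x_{s:t}=(x_s,\dots,x_t)$ and $n=T+1$. The density of $\Pi$ is
$$
\pi(x_{0:T})=Z^{-1}\chi(x_0)g_0(x_0)\prod_{t=1}^T m(x_{t-1},x_t)g_t(x_t).
$$
Let $\pi_t(\cdot\mid x_{t-1},x_{t+1})$ be the conditional density of the $t$-th coordinate given the others. Missing neighbours are ignored for $t=0$ and $t=T$.

The algorithm starts from a finitely supported random probability measure $\Pi^N$ that approximates $\Pi$. Our two main examples come from the bootstrap filter. Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\chi$, and let $\omega_t^i\propto g_t(\xi_t^i)$ be normalized weights. At time $t\ge1$, each particle independently picks an ancestor $j$ with probability $\omega_{t-1}^j$ and draws $\xi_t^i$ from $m(\xi_{t-1}^j,\cdot)$. Given the past, the $\xi_t^i$ are thus i.i.d. with density
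$$
p_t=\sum_{j=1}^N\omega_{t-1}^j\,m(\xi_{t-1}^j,\cdot),\qquad p_0=\chi .
$$
Let $\zeta_t^i\in\mathbb X^{t+1}$ be the ancestral line of $\xi_t^i$. The **Filter-Smoother** is $\Pi^N=\sum_i\omega_T^i\delta_{\zeta_T^i}$. The **FFBS** measure gives to the path $(\xi_0^{i_0},\dots,\xi_T^{i_T})$ the mass
$$
\omega_T^{i_T}\prod_{t=1}^T\frac{\omega_{t-1}^{i_{t-1}}\,m(\xi_{t-1}^{i_{t-1}},\xi_t^{i_t})}{p_t(\xi_t^{i_t})}. \tag{2}
$$

Choose proposal densities $r_t(\cdot\mid u,w)$. The choice $r_t=\pi_t$ is the Gibbs sampler.

**Algorithm 1 (MH-IPS).**

1. Compute $\Pi^N$ and draw $N$ paths $\boldsymbol\xi^1[0],\dots,\boldsymbol\xi^N[0]$ independently from it. This is multinomial resampling for the Filter-Smoother and backward simulation for FFBS.
2. Apply the following pass $k$ times to each path, independently. For $t=T,\dots,0$, let $u,v,w$ be the current coordinates at times $t-1,t,t+1$. Draw $x$ from $r_t(\cdot\mid u,w)$ and replace $v$ by $x$ with probability
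$$1\wedge\frac{\pi_t(x\mid u,w)\,r_t(v\mid u,w)}{\pi_t(v\mid u,w)\,r_t(x\mid u,w)}.$$
3. Return the resulting paths $\boldsymbol\xi^1[k],\dots,\boldsymbol\xi^N[k]$.

Let $K_t$ be the kernel of the update at time $t$. One pass has kernel $Q=K_TK_{T-1}\cdots K_0$, which leaves $\Pi$ invariant. Given $\Pi^N$, the returned paths are i.i.d. with law $\Pi^NQ^k$. We set
$$
\hat h=\frac1N\sum_{i=1}^N h(\boldsymbol\xi^i[k]),\qquad S_{N,k}(h)=\sqrt N(\hat h-\Pi h),\qquad \hat\sigma^2_{N,k}(h)=\frac1N\sum_{i=1}^N\big(h(\boldsymbol\xi^i[k])-\hat h\big)^2 .
$$

## 3. Properties of the improved population

We write $\|\cdot\|_p$ for the norm of $L^p(\Pi)$, and $\|\mu\|_{\rm TV}=\sup_{|f|\le1}|\mu f|$. We also set $\mathbb G_N(f)=\sqrt N(\Pi^Nf-\Pi f)$.

In Sections 3.1–3.3, $T$ is fixed and $Q$ may be any Markov kernel that leaves $\Pi$ invariant and satisfies the following condition.

**(A1)** For $\Pi$-almost every $x$, $\|Q^k(x,\cdot)-\Pi\|_{\rm TV}\to0$.

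### 3.1. Accuracy of the initialization

The theorem of Dubarry and Douc allows all paths to start at one point, and then (1) cannot be weakened in general (see Section 4.2). Some accuracy of $\Pi^N$ is therefore needed. Either of the following assumptions will do.

**(A2)** For every bounded measurable $f$, there is $\sigma^2(f)<\infty$ such that $\mathbb G_N(f)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(f))$.

**(A3)** There are $c<\infty$ and random variables $W_N>0$, with $(1/W_N)_{N\geq1}$ bounded in probability, such that
$$\mathbb E[W_N^2\,\mathbb G_N(f)^2]\le c\operatorname{Var}_\Pi(f)$$
for all $N$ and all measurable $f$ with $\Pi f^2<\infty$.

Assumption (A2) is the hypothesis of Proposition 3 of Dubarry and Douc (2011). It holds for the Filter-Smoother (Del Moral, 2004, Chapter 9; Chopin, 2004), with
$$
\sigma^2(f)=\sum_{t=0}^T\Pi\big[w_t\,(E_tf-\Pi f)^2\big]. \tag{3}
$$
Here $E_t$ is conditional expectation under $\Pi$ given $x_{0:t}$. The function $w_t(x_t)$ is the density of the law of $X_t$ given $y_{0:T}$ with respect to its law given $y_{0:t-1}$. The $w_t$ are bounded, and $w_T\propto g_T$.

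**Proposition 1.** *The Filter-Smoother and FFBS satisfy (A3).*

*Proof.* See Appendix A. $\square$

### 3.2. Central limit theorem

For fixed $k$, the limit is the familiar one for resample-move algorithms (Gilks and Berzuini, 2001; Chopin, 2004).

**Proposition 2.** *Assume (A2). For fixed $k$ and bounded $h$,*
$$S_{N,k}(h)\xrightarrow{\mathcal D}\mathcal N\big(0,\operatorname{Var}_\Pi(h)+\sigma^2(Q^kh)\big).$$

*Proof.* Take $\Pi h=0$. The characteristic function of $S_{N,k}(h)$ at $u$ is $\mathbb E[z_N^N]$, where $z_N=\Pi^NQ^ke^{\mathrm iuh/\sqrt N}$. Taylor's formula gives
$$N(z_N-1)=\mathrm iu\,\mathbb G_N(Q^kh)-u^2\,\Pi h^2/2+o_{\mathbb P}(1).$$
Since $|z_N|\le1$, the result follows from (A2). $\square$

The extra variance disappears as soon as $k$ tends to infinity, however slowly.

**Theorem 1.** *Assume (A1) and one of the following:*

*(i) (A2) holds, $h$ is bounded, and the convergence in (A1) holds for every $x$;*

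*(ii) (A3) holds and $\Pi h^2<\infty$.*

*Then, for every sequence $k_N\to\infty$,*
$$
S_{N,k_N}(h)\xrightarrow{\mathcal D}\mathcal N(0,\operatorname{Var}_\Pi(h)),\qquad \hat\sigma^2_{N,k_N}(h)\xrightarrow{\mathbb P}\operatorname{Var}_\Pi(h).
$$

*Proof.* See Appendix B. $\square$

Case (i) applies to any asymptotically normal smoother, with no uniformity in $f$ assumed. Case (ii) has the same moment condition as the classical central limit theorem.

By Proposition 2, the condition $k_N\to\infty$ is also necessary in case (i), unless $\sigma^2(Q^kh)=0$ for some $k$. For the Filter-Smoother, (3) shows that this exception occurs only when $Q^kh$ is almost surely constant.

### 3.3. Distance to an independent sample

Theorem 1 concerns averages. To cover every use of the population at once, consider
$$
D_{N,k}=\big\|\operatorname{Law}(\boldsymbol\xi^1[k],\dots,\boldsymbol\xi^N[k])-\Pi^{\otimes N}\big\|_{\rm TV}\in[0,2].
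$$
Coupling each path with an exact draw bounds $D_{N,k}$ by $N$ times the error of one chain. The next theorem says when this factor $N$ can be removed.

**Theorem 2.** *(i) Assume (A1) and (A3). If some power of $Q$ is a Hilbert–Schmidt operator on $L^2(\Pi)$, then*
$$\lim_{k\to\infty}\ \sup_{N\ge1}D_{N,k}=0 .$$

*(ii) Let $\Pi^N$ be the Filter-Smoother and suppose $\inf g_T>0$. If no power of $Q$ is Hilbert–Schmidt, then $\lim_{N\to\infty}D_{N,k}=2$ for every $k$.*

*Proof.* See Appendix C. $\square$

Any procedure designed for independent samples keeps its error probabilities up to $D_{N,k}/2$. Part (i) therefore also justifies quantile intervals, the bootstrap and simultaneous confidence bands.

The alternative separates Gibbs passes from Metropolis passes. On $\mathbb R^n$ with Lebesgue measure, suppose that a whole pass can be rejected from a set of paths of positive measure. Then $Q^k(x,\cdot)$ has an atom for $x$ in this set, and no power of $Q$ is Hilbert–Schmidt. Theorem 1 still applies to such kernels.

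### 3.4. Long observation records

We return to the kernel of Algorithm 1 and let $T$ vary. We use the strong mixing condition of Karjalainen et al. (2023), together with a bound on the proposals.

**(A4)** $\lambda$ is a probability measure and, for some $a>1$ and all $t$,
$$a^{-1}\le\chi,\ m,\ g_t\le a,\qquad a^{-1}\pi_t\le r_t\le a\,\pi_t .$$

The constant $a$ may be arbitrarily large. Let $\beta$ be the operator norm of $Q-\Pi$ on $L^2(\Pi)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume (A4). Set $\Lambda=n$ for the Filter-Smoother and $\Lambda=1$ for FFBS. There are $C<\infty$ and $\rho\in(0,1)$, depending only on $a$, such that $\beta\le\rho$ and the following bounds hold for all $N$, $T$ and $k$, with*
$$
\varepsilon=\min\big\{\sqrt\Lambda\,e^{Cn/N}\beta^k,\ n\rho^k\big\}.
$$

*(i) For every measurable real function $f$,*
$$\Big|\mathbb E\exp\Big(\mathrm i\sum_{j=1}^Nf(\boldsymbol\xi^j[k])\Big)-(\Pi e^{\mathrm if})^N\Big|\le C\varepsilon .$$

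*(ii) For every $h$ with $\Pi h=0$ and $\Pi h^2=1$,*
$$\sup_{z\in\mathbb R}\big|\mathbb P[S_{N,k}(h)\le z]-\Phi(z)\big|\le C\Big(\frac{\Pi|h|^3}{\sqrt N}+\varepsilon\Big).$$

*(iii) For the Gibbs sampler, $\sup_{N\ge1}D_{N,k}\le Cn\rho^k$.*

*Proof.* See Appendix D. $\square$

**Corollary 1.** *Let the model, $T$, $k$ and $h$ depend on $N$, with $a$ fixed in (A4). Suppose that $\Pi h=0$, $\Pi h^2=1$ and $\Pi[h^2\mathbf 1\{|h|>\eta\sqrt N\}]\to0$ for every $\eta>0$. Then $S_{N,k}(h)\xrightarrow{\mathcal D}\mathcal N(0,1)$ and $\hat\sigma_{N,k}^2(h)\xrightarrow{\mathbb P}1$ in each of the following cases.*

| Initialization | Horizon | Condition on $k$ |
|---|---|---|
| FFBS | $n=O(N)$ | $k\to\infty$ |
| Filter-Smoother | $n=O(N)$ | $n\beta^{2k}\to0$ |
| either | arbitrary | $n\rho^k\to0$ |

*Proof.* In each case $\varepsilon\to0$. For independent draws from $\Pi$, the Lindeberg condition makes $(N^{-1/2}\sum h,\ N^{-1}\sum h^2)$ converge in law to $\mathcal N(0,1)\otimes\delta_1$. Apply Theorem 3(i) to $f=uh/\sqrt N+vh^2/N$ for $u,v\in\mathbb R$. $\square$

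The second line has the form of (1), with the number of observations in place of the number of particles. In the first line both have disappeared. A single run then gives asymptotically exact confidence intervals for general path functionals, at a cost exceeding $NT$ by an arbitrarily slowly growing factor.

## 4. Examples

### 4.1. Linear Gaussian and Stochastic Volatility Models

Let $X_{t+1}=\alpha X_t+\sigma_uU_{t+1}$ be a stationary Gaussian autoregression with $|\alpha|<1$. The observations are either $Y_t=X_t+\sigma_vV_t$ or $Y_t=\sigma_ve^{X_t/2}V_t$, with independent standard Gaussian noises. In the second case we assume $y_t\ne0$, so that $g_t$ is bounded. These are the two models simulated by Dubarry and Douc (2011).

**Proposition 3.** *In both models, (A1) holds for any positive proposal densities, and the Gibbs kernel $Q$ is Hilbert–Schmidt.*

*Proof.* See Appendix E. $\square$

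Thus, for both initial smoothers, Theorem 1(ii) applies to Gibbs and Metropolis passes, and Theorem 2(i) applies to Gibbs passes.

### 4.2. Two-state models

Let $\mathbb X=\{-1,1\}$, let $\lambda$ be uniform, and let $\chi=1$. The following models satisfy (A4) with $a=2$.

- **Model I:** $m=1$, $g_t(x)=1+x/2$ and $r_t=1$.
- **Model II:** $m(x,x')=1+xx'/2$, $g_t=1$ and $r_t=\pi_t$.

In Model I, $\Pi$ is a product measure. In one pass, each coordinate jumps from $-1$ to $1$ with probability $1/2$, and from $1$ to $-1$ with probability $1/6$. Hence $\beta=1/3$, and $h_0(x)=(2x-1)/\sqrt3$ is a centred eigenfunction of unit variance for this eigenvalue.

Let $h(x)=h_0(x_0)$. If all paths start at $x$, the mean of $S_{N,k}(h)$ is $\sqrt N\beta^kh(x)$. This shows why (1) is needed for arbitrary starting points. For particle initializations, the lower bounds are as follows.

**Proposition 4.** *In (i) and (ii), $n$ and $k$ may depend on $N$.*

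*(i) In Model I with the Filter-Smoother, let $n\le N$ and $h(x)=h_0(x_0)$. If $S_{N,k}(h)\xrightarrow{\mathcal D}\mathcal N(0,1)$, then $n\beta^{2k}\to0$.*

*(ii) In Model I with FFBS, let $h(x)=n^{-1/2}\sum_th_0(x_t)$. If $S_{N,k}(h)\xrightarrow{\mathcal D}\mathcal N(0,1)$, then $(1+n/N)\beta^{2k}\to0$.*

*(iii) In Model II with the Filter-Smoother and $T\ge1$,*
$$\liminf_{N\to\infty}D_{N,k}\ge\|\mathcal N(0,1+25^{-k}n)-\mathcal N(0,1)\|_{\rm TV}.$$

*Proof.* See Appendix F. $\square$

The conditions on $k$ in the first two lines of Corollary 1 therefore cannot be weakened, nor can the restriction $n=O(N)$ in the first line. The order $\ln n$ in the third line and in Theorem 3(iii) is also optimal.

## 5. Conclusion

For an accurate initial smoother, the number of passes that MH-IPS needs to reach a given tolerance does not grow with the number of particles. It can grow with the number of observations. Under strong mixing this growth is at most logarithmic, and backward simulation removes it when $T=O(N)$. With Gibbs passes, the whole output can be used as an independent sample.

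Some questions remain open. Our constants $C$ and $\rho$ are too crude to choose $k$ in practice, and Theorem 3 does not cover the noncompact models of Section 4.1. For FFBS with $T\gg N$, our lower bound on $k$ has order $\ln(T/N)$. It matches our upper bound when $T\ge N^{1+\eta}$ for some $\eta>0$, but we have not determined the right order in the intermediate range.

## Appendix

### A. Proof of Proposition 1

By truncation and Fatou's lemma, it suffices to treat bounded $f$. We use the standard martingale of the unnormalized particle measure (Del Moral, 2004). Let $\mathcal F_t$ be generated by the filter up to time $t$. Set
$$\hat Z_{-1}=1,\qquad \hat Z_t=\prod_{s\le t}\frac1N\sum_ig_s(\xi_s^i),\qquad W_N=\hat Z_T/Z,$$
and
$$
L_tf(x_{0:t})=Z^{-1}g_t(x_t)\int f(x_{0:T})\prod_{s>t}m(x_{s-1},x_s)g_s(x_s)\,\mathrm dx_{t+1:T}.
$$
Let $V_t^i(f)=\hat Z_{t-1}L_tf(\zeta_t^i)$, $M_t(f)=N^{-1}\sum_iV_t^i(f)$ and $M_{-1}(f)=\Pi f$. Given $\mathcal F_{t-1}$, the $V_t^i(f)$ are i.i.d. with mean $M_{t-1}(f)$.

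For the Filter-Smoother, $M_T(f)=W_N\Pi^Nf$. By the Cauchy–Schwarz inequality, $V_t^i(f)^2\le V_t^i(1)V_t^i(f^2)$. Summing the variances of the martingale increments gives
$$
\mathbb E\big[(W_N\Pi^Nf-\Pi f)^2\big]\le\frac1N\sum_{t=0}^T\mathbb E\big[V_t^1(1)V_t^1(f^2)\big]. \tag{4}
$$
Now $V_t^1(1)\le G:=Z^{-1}\prod_s\sup g_s$ and $\mathbb EV_t^1(f^2)=\Pi f^2$. The right side of (4) is thus at most $nG\,\Pi f^2/N$. Centred $f$ gives the inequality in (A3). The choice $f=1$ gives $W_N\to1$ in probability, so $(1/W_N)$ is bounded in probability.

Given the positions of all particles, the ancestor indices are independent, and their probabilities are the ratios in (2). The FFBS measure is therefore the conditional expectation of the Filter-Smoother given the positions (see also Dau and Chopin, 2023). Since $W_N$ is a function of the positions, Jensen's inequality gives (A3) for FFBS. $\square$

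### B. Proof of Theorem 1

The following lemma adapts the category argument of the Vitali–Hahn–Saks theorem.

**Lemma 1.** *Assume (A2). If $(u_N)$ is uniformly bounded and tends to $0$ pointwise, then $\mathbb G_N(u_N)\xrightarrow{\mathbb P}0$.*

*Proof.* We may assume $|u_N|\le1$. Let $\nu=\Pi+\sum_N2^{-N}\mathbb E\,\Pi^N$. The set $\mathcal B=\{f:|f|\le1\}$ is complete for the $L^1(\nu)$ distance. Let $F_N(f)$ be the law of $\mathbb G_N(f)$, and let $d$ metrize weak convergence. Each $F_N$ is continuous on $\mathcal B$.

For each $l\ge1$, the closed sets
$$\mathcal B_{l,j}=\{f: d(F_N(f),F_{N'}(f))\le1/l\ \text{ for all }N,N'\ge j\},\qquad j\ge1,$$
cover $\mathcal B$. By Baire's theorem, the union of their interiors is dense and open. Hence some $f_*$ lies in this union for every $l$.

Suppose $f_N\to f_*$ in $\mathcal B$, and let $f_*$ be interior to $\mathcal B_{l,j}$. For large $N$,
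$$d\big(F_N(f_N),\mathcal N(0,\sigma^2(f_*))\big)\le 2/l+d(F_j(f_N),F_j(f_*)).$$
As $l$ is arbitrary, $\mathbb G_N(f_N)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(f_*))$.

Take $f_N=(1-|u_N|)f_*$. The three sequences $f_N$ and $f_N\pm u_N$ lie in $\mathcal B$ and converge to $f_*$. So $(\mathbb G_N(f_N),\mathbb G_N(u_N))$ is tight. For any limit point $(A,B)$, the variables $A$, $A+B$ and $A-B$ have the same Gaussian law. Therefore
$$2\,\mathbb EB^2=\mathbb E(A+B)^2+\mathbb E(A-B)^2-2\,\mathbb EA^2=0.\qquad\square$$

We now prove the theorem. Take $\Pi h=0$, fix $u,v\in\mathbb R$, and set
$$
\phi_N=\exp(\mathrm iuh/\sqrt N+\mathrm ivh^2/N),\qquad\psi_N=\sqrt N(\phi_N-1),\qquad u_N=(Q^{k_N}-\Pi)\psi_N .
$$
Since $|e^{\mathrm iy}-1|\le\min(|y|,\sqrt{2|y|})$, we have $|\psi_N|\le(|u|+\sqrt{2|v|})|h|$. Also $\psi_N\to\mathrm iuh$ pointwise. Conditional independence, and the bound $|z^N-z'^N|\le N|z-z'|$ on the unit disc, give
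$$
\Big|\mathbb E\prod_{j=1}^N\phi_N(\boldsymbol\xi^j[k_N])-(\Pi\phi_N)^N\Big|\le\mathbb E\big[2\wedge|\mathbb G_N(u_N)|\big]. \tag{5}
$$

In case (i), $|u_N(x)|\le C\|Q^{k_N}(x,\cdot)-\Pi\|_{\rm TV}$. Lemma 1 applies to the real and imaginary parts of $u_N$.

In case (ii), (A1) gives $\|(Q^k-\Pi)f\|_2\to0$ for bounded $f$. This extends to all $f\in L^2(\Pi)$, because $Q^k-\Pi$ is a contraction. Hence
$$\|u_N\|_2\le\|\psi_N-\mathrm iuh\|_2+|u|\,\|Q^{k_N}h\|_2\to0,$$
and (A3) gives $\mathbb G_N(u_N)\xrightarrow{\mathbb P}0$.

In both cases the right side of (5) tends to zero. The pair $(N^{-1/2}\sum h,\ N^{-1}\sum h^2)$ therefore has the same limit law for the population as for an independent sample. This proves both assertions. $\square$

### C. Proof of Theorem 2

Write $H(\mu\mid\nu)$ for relative entropy and $J(\mu)=\|\mathrm d\mu/\mathrm d\Pi-1\|_2^2$. Pinsker's inequality and $H(\mu\mid\Pi)\le J(\mu)$ give
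$$
\|\mu_1\otimes\dots\otimes\mu_N-\Pi^{\otimes N}\|_{\rm TV}^2\le2\sum_{i=1}^NJ(\mu_i). \tag{6}
$$

**(i)** Suppose $Q^\ell$ is Hilbert–Schmidt, and let $k\ge\ell$. Then $Q^k$ has a kernel $q_k\in L^2(\Pi\otimes\Pi)$. As the $\sigma$-field is countably generated, $Q^k(x,\cdot)=q_k(x,\cdot)\Pi$ for $x$ outside a $\Pi$-null set. By (A3), $\Pi^N$ almost surely gives this set no mass. So $\Pi^NQ^k$ has density $x'\mapsto\Pi^Nq_k(\cdot,x')$.

By invariance, $\Pi q_k(\cdot,x')=1$ for almost every $x'$. Apply (A3) to $q_k(\cdot,x')$ and integrate over $x'$:
$$
\mathbb E\big[W_N^2\,N J(\Pi^NQ^k)\big]\le c\,\|Q^k-\Pi\|_{\rm HS}^2. \tag{7}
$$
Conditioning on $\Pi^N$ and using (6), we get for every $\eta>0$
$$
D_{N,k}\le2\,\mathbb P[W_N<\eta]+\eta^{-1}\sqrt{2c}\,\|Q^k-\Pi\|_{\rm HS}.
$$
For an orthonormal basis $(e_j)$,
$$\|Q^k-\Pi\|^2_{\rm HS}=\sum_j\|(Q^{k-\ell}-\Pi)Q^\ell e_j\|_2^2.$$
This tends to zero by (A1) and dominated convergence. Take the supremum over $N$, let $k\to\infty$, and then let $\eta\to0$.

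**(ii)** The argument is that of the Feldman–Hájek dichotomy for Gaussian measures. Put $R=Q^k-\Pi$. By (3), $\sigma^2(Q^kf)=\langle f,Af\rangle$ for a bounded self-adjoint operator $A$ that vanishes on constants and satisfies $A\ge(\inf w_T)R^*R$. Here $\inf w_T>0$.

If $A$ were Hilbert–Schmidt, then $R^*R$ would be too. Hölder's inequality for Schatten norms would give
$$\|Q^{2k}-\Pi\|_{\rm HS}=\|R^2\|_{\rm HS}\le\|R^*R\|_{\rm HS}<\infty,$$
contrary to the hypothesis.

Choose an orthonormal basis $(e_j)$ of the centred functions in $L^2(\Pi)$, with each $e_j$ bounded. Let $A_d=(\langle e_i,Ae_j\rangle)_{i,j\le d}$. Its eigenvalues $\theta_j$ lie in $[0,\|A\|]$, and we have just shown that $s_d=\sum_{j\le d}\theta_j^2\to\infty$.

By Proposition 2 and the Cramér–Wold device, $(S_{N,k}(e_j))_{j\le d}$ converges in law to $\mathcal N(0,I+A_d)$. For an independent sample the limit is $\mathcal N(0,I)$. Total variation is lower semicontinuous under weak convergence, so
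$$\liminf_ND_{N,k}\ge\|\mathcal N(0,I+A_d)-\mathcal N(0,I)\|_{\rm TV}.$$
In an eigenbasis of $A_d$, the statistic $\sum_j\theta_j(z_j^2-1)$ has means $s_d$ and $0$ under these two laws. Its variance is at most $2(1+\|A\|)^2s_d$ under each. By Chebyshev's inequality, the distance tends to $2$ as $d\to\infty$. $\square$

### D. Proof of Theorem 3

Throughout this section (A4) holds, and all constants depend only on $a$.

Put $b=a^6$. Then $b^{-1}\le\pi_t\le b$. By averaging, the same bounds hold for the conditional density under $\Pi$ of one coordinate given any set of others. For a group $S$ of coordinates, the bounds are $b^{-|S|}$ and $b^{|S|}$.

Let $P_t$ be the Gibbs update of coordinate $t$. The accepted moves of $K_t$ from $v$ have density
$$\pi_t(x)\min\{r_t(x)/\pi_t(x),\ r_t(v)/\pi_t(v)\},$$
which lies between $\pi_t(x)/a$ and $ab$. In particular $K_t\ge P_t/a$.

#### D.1. An entropy inequality

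When all its measures are equal, the next lemma is the approximate tensorization of entropy (see Caputo et al., 2015). Uniform inequalities of this kind for one-dimensional systems go back to Zegarlinski (1990). We need a version in which the measure changes along the pass.

**Lemma 2.** *Let $\mu_{T+1},\dots,\mu_0$ be probability measures with finite entropy relative to $\Pi$. Suppose that $\mu_{t+1}$ and $\mu_t$ have the same marginal on the coordinates other than $t$. Set*
$$\nu_t=\mu_{t+1}P_t=\mu_tP_t,\qquad\delta_t=H(\mu_{t+1}\mid\nu_t),\qquad\delta_t'=H(\mu_t\mid\nu_t).$$
*Then, for a constant $C_0$,*
$$
H(\mu_{T+1}\mid\Pi)-H(\mu_0\mid\Pi)=\sum_t(\delta_t-\delta'_t),\qquad H(\mu_0\mid\Pi)\le C_0\sum_t(\delta_t+\delta'_t). \tag{8}
$$

*Proof.* The identity follows from the chain rule $H(\mu\mid\Pi)=H(\mu\mid\mu P_t)+H(\mu P_t\mid\Pi)$.

For the inequality, put $z_t=(\delta_t+\delta_t')^{1/2}$. The measures $\mu_0,\dots,\mu_{t+1}$ share their marginal on $x_{t+1:T}$, and expectations below are taken under $\mu_0$. For $t\ge1$, let $U_t(x_{t+1:T})$ be the total variation distance between the conditional laws of $x_{t-1}$ given $x_{t+1:T}$ under $\mu_t$ and under $\Pi$. Replacing $\mu_t$ by $\mu_{t+1}$ does not change it. Set $U_0=0$ and $u_t=(\mathbb EU_t^2)^{1/2}$.

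*Step 1: bounding the entropy in terms of the $u_t$.* Let $q_t$, $q_t'$ and $q_t^*$ be the conditional densities of $x_t$ given $x_{t+1:T}$ under $\mu_t$, $\nu_t$ and $\Pi$. The first is also the conditional density under $\mu_s$ for all $s\le t$. The chain rule and the data processing inequality give
$$H(\mu_0\mid\Pi)=\sum_t\mathbb EH(q_t\mid q_t^*),\qquad\mathbb EH(q_t\mid q'_t)\le\delta_t'.$$

The densities $q'_t$ and $q^*_t$ are averages of $\pi_t(\cdot\mid x_{t-1},x_{t+1})$ over the two laws that define $U_t$. They are therefore at least $1/b$, and they satisfy $|q_t'-q_t^*|\le bU_t$ and $\|q_t'-q_t^*\|_{\rm TV}\le U_t$. By Pinsker's inequality,
$$
\begin{aligned}
H(q_t\mid q_t^*)&=H(q_t\mid q_t')+H(q_t'\mid q_t^*)+\int(q_t-q_t')\ln\frac{q_t'}{q_t^*}\,\mathrm d\lambda\\
&\le H(q_t\mid q_t')+b^3U_t^2+b^2U_t\sqrt{2H(q_t\mid q_t')}.
\end{aligned}
$$
We conclude that
$$
H(\mu_0\mid\Pi)\le2\sum_t(z_t^2+b^4u_t^2),\qquad\big(\mathbb E\|q_t-q_t^*\|_{\rm TV}^2\big)^{1/2}\le2z_t+u_t. \tag{9}
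$$

*Step 2: comparison with a block update.* Choose $L\ge1$ such that $(L+1)\tau^L\le1/2$, where $\tau=1-1/b$. Fix $t\ge1$, and let $s=\max(t-L,0)$ and $I=\{s,\dots,t\}$.

For two laws having the marginal of $\mu_0$ on $x_{t+1:T}$, let $\Delta$ be the root mean square total variation distance between their conditional laws given $x_{t+1:T}$. This is a metric, and $\Delta^2\le2H$. It does not increase under kernels that leave $x_{t+1:T}$ unchanged.

Let $K=P_tP_{t-1}\cdots P_s$. Telescoping gives
$$\Delta(\mu_{t+1},\mu_s)\le2\sum_{j\in I}z_j,\qquad\Delta(\mu_{t+1}K,\mu_s)\le\sum_{j\in I}\Delta(\nu_j,\mu_j)\le2\sum_{j\in I}z_j .$$
Let $P_I$ be the joint Gibbs update of the block $I$. The density bounds give $K\ge\eta P_I$ with $\eta=b^{-2(L+1)}$. Since $P_IK=P_I$,
$$\mu_{t+1}K-\mu_{t+1}P_I=(\mu_{t+1}-\mu_{t+1}P_I)(K-\eta P_I).$$
Hence $\Delta(\mu_{t+1}K,\mu_{t+1}P_I)\le(1-\eta)\Delta(\mu_{t+1},\mu_{t+1}P_I)$. Also $\mu_{t+1}P_I=\mu_sP_I$. The triangle inequality now yields
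$$
\Delta(\mu_{t+1},\mu_sP_I)\le4\eta^{-1}\sum_{j\in I}z_j. \tag{10}
$$

*Step 3: a recursion for the $u_t$.* We compare the conditional laws of $x_{t-1}$ given $x_{t+1:T}$ under $\mu_sP_I$ and under $\Pi$. They coincide if $s=0$.

If $s\ge1$, they are the images under one kernel of the conditional laws of $x_{s-1}$ given $x_{t+1:T}$ under $\mu_s$ and under $\Pi$. This kernel consists of $L$ steps of the Markov chain $\Pi(\cdot\mid x_{t+1:T})$, whose transition densities are at least $1/b$. It thus contracts total variation by the factor $\tau^L$.

To compare the two laws of $x_{s-1}$, generate $x_t,\dots,x_{s+1}$ and then $x_{s-1}$ in succession. Replace the conditional laws under $\mu_s$ by those under $\Pi$ one at a time, starting with the last. The distance is at most
$$\mathbb E\Big[U_s+\sum_{j=s+1}^t\|q_j-q_j^*\|_{\rm TV}\ \Big|\ x_{t+1:T}\Big].$$
Together with (9) and (10), this gives
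$$
u_t\le6\eta^{-1}\sum_{j\in I}z_j+\tau^L\sum_{j\in I}u_j .
$$
Take Euclidean norms over $t$. By Young's convolution inequality and the choice of $L$,
$$\Big(\sum_t u_t^2\Big)^{1/2}\le12(L+1)\eta^{-1}\Big(\sum_t z_t^2\Big)^{1/2}.$$
Substituting in (9) proves (8). $\square$

#### D.2. Mixing of the passes

For discrete distributions, Blanca and Rafid (2026) study bounds of the type (ii) and (iii) below by means of approximate tensorization. The proof of (iv) uses the duality between entropy inequalities and hypercontractivity (Ahlswede and Gács, 1976; Nair, 2014).

**Lemma 3.** *Let $\kappa=2aC_0/(1+2aC_0)$.*

*(i) $\operatorname{Var}_\Pi(f)\le2C_0\sum_t\|f-P_tf\|_2^2$ for all $f\in L^2(\Pi)$.*

*(ii) $\beta^2\le\kappa$.*

*(iii) $\sup_x\|Q^k(x,\cdot)-\Pi\|_{\rm TV}\le Cn\rho_1^k$ for a constant $\rho_1<1$.*

*(iv) For the Gibbs sampler, $\sup_xJ(Q^k(x,\cdot))\le b^2n\kappa^{k-2}$ whenever $n\kappa^{k-1}\le1$.*

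*Proof.* (i) For bounded centred $f$ and $f'$, as $\theta\to0$,
$$H\big((1+\theta f)\Pi\mid(1+\theta f')\Pi\big)=\tfrac12\theta^2\|f-f'\|_2^2+O(\theta^3). \tag{11}$$
Apply (8) with every $\mu_t$ equal to $(1+\theta f)\Pi$, and let $\theta\to0$. The general case follows by density.

(ii) Take $\mu_{T+1}=\mu$ and $\mu_t=\mu_{t+1}K_t$. Write $K_t=a^{-1}P_t+(1-a^{-1})R_t$, where $R_t$ is a Markov kernel with $P_tR_t=P_t$. Convexity and data processing give $\delta_t'\le(1-a^{-1})\delta_t$. Thus $\delta_t+\delta_t'\le2a(\delta_t-\delta_t')$, and (8) yields
$$H(\mu Q\mid\Pi)\le\kappa H(\mu\mid\Pi). \tag{12}$$
By (11), $\|Q^*f\|_2^2\le\kappa\|f\|_2^2$ for centred $f$.

(iii) Let $k\geq1$. Let $p$ be the probability, starting from $x$, that some coordinate has no accepted move in $k$ passes. Then $p\le n(1-1/a)^k$.

Sum over the patterns of acceptances and rejections in which each coordinate is accepted at least once. This part of $Q^k(x,\cdot)$ is at most
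$$(1+ab)^{nk}\lambda^{\otimes n}\le(1+ab)^{nk}b^n\,\Pi .$$
If $p\le1/2$, its normalization therefore has entropy at most $Cnk$ relative to $\Pi$. Apply $k$ further passes. By (12) and Pinsker's inequality,
$$\|Q^{2k}(x,\cdot)-\Pi\|_{\rm TV}\le4p+\sqrt{2Cnk\kappa^k}.$$
This bound is trivial if $p>1/2$. Since the distance is nonincreasing in the number of passes, (iii) follows.

(iv) Let $f$ be bounded between two positive constants, and let $q=2/\kappa$. Let $(X,X')$ have the law
$$\frac{(Qf)^q(x)}{\|Qf\|_q^q}\,\Pi(\mathrm dx)\ \frac{f(x')}{Qf(x)}\,Q(x,\mathrm dx').$$
Let $\mu_t$ be the law of $(X_{0:t-1},X'_{t:T})$. These measures satisfy the hypotheses of Lemma 2.

The mean entropy of the law of $X'$ given $X$, relative to $Q(X,\cdot)$, is $\Gamma=\mathbb E\ln f(X')-\mathbb E\ln Qf(X)$. By the chain rule, and then convexity,
$$\Gamma=\sum_t\mathbb EH\big(\operatorname{Law}(X'_t\mid X,X'_{t+1:T})\ \big|\ \pi_t(\cdot\mid X_{t-1},X'_{t+1})\big)\ge\sum_t\delta_t'.$$
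Since $C_0/(1+C_0)\le\kappa$, (8) gives
$$H(\mu_0\mid\Pi)\le\kappa H(\mu_{T+1}\mid\Pi)+2\Gamma=2\,\mathbb E\ln f(X')-2\ln\|Qf\|_q .$$
The variational formula for entropy gives $H(\mu_0\mid\Pi)\ge2\,\mathbb E\ln f(X')-\ln\Pi f^2$. Hence $\|Qf\|_{2/\kappa}\le\|f\|_2$. This extends to all $f\in L^2(\Pi)$ by positivity and approximation. Applying it to $|f|^{p/2}$ and using Jensen's inequality gives $\|Qf\|_{p/\kappa}\le\|f\|_p$ for every $p\ge2$.

Let $j\geq0$ be the least integer with $\kappa^{-j}\ge n$. Then $\|Q^jf\|_{2n}\le\|f\|_2$. Since $Q(x,\cdot)\le b^{2n}\Pi$, it follows that $|Q^{j+1}f(x)|\le b\|f\|_2$ for every $x$. The hypothesis on $k$ means $k\ge j+1$. So for centred $f$, by (ii),
$$|Q^kf(x)|^2\le b^2\kappa^{k-j-1}\|f\|_2^2\le b^2n\kappa^{k-2}\|f\|^2_2 .$$
Taking the supremum over centred $f$ of unit norm proves (iv). $\square$

#### D.3. The initial approximation

The next lemma makes (A3) quantitative. The Filter-Smoother part is a second moment calculation in the manner of Cérou et al. (2011). The FFBS part uses the unnormalized backward measure of Del Moral et al. (2010). Dubarry and Le Corff (2013) give related bounds in terms of oscillations of additive functionals. We need the variance on the right side, because that is what $Q$ contracts.

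**Lemma 4.** *With $W_N$ as in Appendix A, for all $f\in L^2(\Pi)$,*
$$\mathbb EW_N^{-2}\le e^{Cn/N},\qquad\mathbb E[W_N^2\,\mathbb G_N(f)^2]\le C\Lambda e^{Cn/N}\operatorname{Var}_\Pi(f).$$

*Proof.* We may take $f$ bounded and centred. The ratio of any two values of $L_t1$ is at most $a^4\le b$. So $V_t^i(1)/M_{t-1}(1)$ lies in $[1/b,b]$.

Given $\mathcal F_{t-1}$, the ratio $y=M_t(1)/M_{t-1}(1)$ thus has mean $1$ and variance at most $b/N$. It satisfies $y^{-2}\le1-2(y-1)+3b^4(y-1)^2$. As $W_N$ is the product of these ratios, $\mathbb EW_N^{-2}\le(1+3b^5/N)^n$.

*Filter-Smoother.* We have $\mathbb E[V_t^1(1)V_t^1(f^2)]\le b\,\mathbb E[M_{t-1}(1)M_{t-1}(f^2)]$. Conditional independence then gives
$$\mathbb E[M_t(1)M_t(f^2)]\le(1+b/N)\,\mathbb E[M_{t-1}(1)M_{t-1}(f^2)].$$
The right side of (4) is therefore at most $N^{-1}bn\,e^{bn/N}\Pi f^2$.

*FFBS.* Let $\lambda_t^N=N^{-1}\sum_i\delta_{\xi_t^i}/p_t(\xi_t^i)$. Formula (2) says that
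$$W_N\Pi^Nf=(\lambda_0^N\otimes\dots\otimes\lambda_T^N)(\pi f).$$
Since $p_t\ge1/a$, every bounded $\mathcal F_{t-1}$-measurable function $\psi$ on $\mathbb X$ satisfies
$$\mathbb E[(\lambda_t^N\psi)^2\mid\mathcal F_{t-1}]\le(\lambda\psi)^2+(a/N)\lambda(\psi^2).$$
Apply this for $t=T,\dots,0$ in turn:
$$
\mathbb E[(W_N\Pi^Nf)^2]\le\sum_{S\subset\{0,\dots,T\}}\Big(\frac aN\Big)^{|S|}\int\Big(\int\pi f\,\mathrm dx_{S^c}\Big)^2\mathrm dx_S .
$$
Let $f_S$ be the conditional expectation of $f$ under $\Pi$ given $x_S$. The inner integral is $f_S$ times the marginal density of $x_S$, which is at most $b^{|S|}$. With $w=ab/N$, the sum is thus at most
$$\Sigma:=\sum_{S\ne\emptyset}w^{|S|}\|f_S\|_2^2=\langle f,F\rangle,\qquad F=\sum_{S\neq\emptyset}w^{|S|}f_S .$$
The function $F$ is centred, and $P_tf_S=f_S$ for $t\notin S$. By Lemma 3(i) and the Cauchy–Schwarz inequality,
$$
\|F\|_2^2\le2C_0\sum_t\Big(\sum_{S\ni t}|S|w^{|S|}\Big)\Big(\sum_{S\ni t}\frac{w^{|S|}}{|S|}\|f_S\|_2^2\Big)\le2C_0\,w(1+2w)^n\,\Sigma .
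$$
The last step uses $|S|\le2^{|S|-1}$. Since $\Sigma^2\le\|f\|_2^2\|F\|_2^2$, we obtain $\Sigma\le2C_0w(1+2w)^n\|f\|_2^2$. $\square$

#### D.4. End of the proof

Let $\phi=e^{\mathrm if}$, and set
$$z=\Pi\phi,\qquad z'=\Pi^NQ^k\phi,\qquad v=N(1-|z|^2),\qquad R=N|z'-z|.$$
Then $\|\phi-z\|_2^2=v/N$. Apply Lemma 4 to the real and imaginary parts of $Q^k\phi$, and use the Cauchy–Schwarz inequality to remove $W_N$. This gives
$$\mathbb ER\le\varepsilon_1\sqrt v,\qquad\varepsilon_1=C\sqrt\Lambda\,e^{Cn/N}\beta^k.$$

We claim that $|z'^N-z^N|\le8R/(1+v)$. This is clear if $R\ge(1+v)/4$. Otherwise, since $|z|\le1-v/(2N)$, both $|z|$ and $|z'|$ are at most $1+(1-v)/(4N)$. As $v\le N$, we get
$$|z'^N-z^N|\le Re^{(2-v)/4}\le8R/(1+v).$$
Taking expectations,
$$
\Big|\mathbb E\prod_{j=1}^N\phi(\boldsymbol\xi^j[k])-(\Pi\phi)^N\Big|\le\frac{8\varepsilon_1\sqrt v}{1+v}. \tag{13}
$$
This proves (i) with $\varepsilon_1$ in place of $\varepsilon$.

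For (ii), assume $\gamma=\Pi|h|^3<\infty$. Take $f=uh/\sqrt N$ with $|u|\le U=\sqrt N/(4\gamma)$. For independent $X,X'\sim\Pi$,
$$v=N\,\mathbb E\big[1-\cos\big(u(h(X)-h(X'))/\sqrt N\big)\big].$$
From $y^2/2-|y|^3/6\le1-\cos y\le y^2/2$ we obtain $2u^2/3\le v\le u^2$.

We use two classical facts (Petrov, 1975, Chapter V). First, for $|u|\le U$,
$$|(\Pi\phi)^N-e^{-u^2/2}|\le16\gamma N^{-1/2}|u|^3e^{-u^2/3}.$$
Second, a law with characteristic function $\varphi$ is within Kolmogorov distance
$$C\int_{-U}^U|\varphi(u)-e^{-u^2/2}|\,\frac{\mathrm du}{|u|}+\frac CU$$
of $\Phi$. The contribution of (13) to this integral is at most $8\varepsilon_1\int_{\mathbb R}(1+2u^2/3)^{-1}\mathrm du$. This proves (ii) with $\varepsilon_1$ in place of $\varepsilon$.

Let $\rho=\max(\kappa,\rho_1)^{1/2}$, so that $\beta\le\rho$. If $N\ge n$, then $\varepsilon_1\le Cn\rho^k$. If $N<n$, condition on the starting paths and use Lemma 3(iii):
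$$D_{N,k}\le\min(2,Cn^2\rho_1^k)\le C'n\rho^k.$$
In this case (i) is immediate, and (ii) follows from the Berry–Esseen theorem for independent variables. So (i) and (ii) also hold with $n\rho^k$ in place of $\varepsilon$, and hence with $\varepsilon$.

For (iii), we may assume $n\kappa^{k-1}\le1$, since the bound is otherwise trivial. If $N<n$, condition on the starting paths. Then (6) and Lemma 3(iv) give $D_{N,k}^2\le Cn^2\kappa^k$.

If $N\ge n$, Lemma 3(iv) gives
$$\|Q^k-\Pi\|_{\rm HS}^2=\int J(Q^k(x,\cdot))\,\Pi(\mathrm dx)\le Cn\kappa^k.$$
By Lemma 4, (7) holds with $c=Cn$. By (6) and the Cauchy–Schwarz inequality,
$$D_{N,k}^2\le2\,\mathbb E[W_N^{-2}]\ \mathbb E[W_N^2NJ(\Pi^NQ^k)]\le Cn^2\kappa^k.\qquad\square$$

### E. Proof of Proposition 3

With positive proposals, $Q(x,\cdot)$ dominates a measure with a positive density, for every $x$. So $Q$ is $\Pi$-irreducible and aperiodic. Such a kernel converges in total variation to its invariant probability from almost every point (Tierney, 1994, Theorem 1). This is (A1).

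The Gibbs kernel has Lebesgue density $q(x,x')=\prod_t\pi_t(x_t'\mid x_{t-1},x'_{t+1})$. Changing one coordinate at a time gives
$$\pi(x)q(x,x')/\pi(x')=\prod_t\pi_t(x_t\mid x_{t-1},x'_{t+1}).$$
Hence
$$
\|Q\|_{\rm HS}^2=\iint\prod_{t=0}^T\pi_t(x_t\mid x_{t-1},x'_{t+1})\,\pi_t(x_t'\mid x_{t-1},x'_{t+1})\,\mathrm dx\,\mathrm dx'. \tag{14}
$$

Let $R=\max_t\max(|x_t|,|x'_t|)$ and $\gamma=2|\alpha|/(1+\alpha^2)<1$. The $t$-th conditional density in (14) is proportional to $g_t(s)\exp\{-d_t(s-\bar s_t)^2/2\}$. Here $d_t>0$ is a constant and $\bar s_t$ is the prior conditional mean given the neighbours, so $|\bar s_t|\le\gamma R$.

In both models $0\le-(\ln g_t)''(s)\le Ce^{|s|}$. The lower bound shows that the mode $s_t$ is a $1$-Lipschitz function of $\bar s_t$, so $|s_t|\le C+\gamma R$. Using the upper bound on $[s_t-1,s_t+1]$, and the fact that the density integrates to one, we see that its value at the mode is at most $Ce^{|s_t|/2}$. Therefore
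$$\pi_t(s\mid x_{t-1},x'_{t+1})\le Ce^{R}e^{-d_t(s-s_t)^2/2}.$$

One of the $2n$ coordinates has modulus $R$. It lies at distance at least $(1-\gamma)R-C$ from the corresponding mode. The integrand in (14) is thus at most $Ce^{2nR}\exp\{-c((1-\gamma)R-C)_+^2\}$ for some $c>0$, which is integrable. $\square$

### F. Proof of Proposition 4

In Model I, all particle positions are independent and uniform. Let $\bar x$ be the mean of the positions at time $0$, and set
$$A_0=\sum_i\omega_0^ih_0(\xi_0^i)=\frac{\sqrt3\,\bar x}{2+\bar x}.$$
By symmetry, $\mathbb EA_0=-\sqrt3\,\mathbb E[\bar x^2/(4-\bar x^2)]$. Thus $|\mathbb EA_0|$ and $\operatorname{Var}A_0$ are both of exact order $1/N$, and $\mathbb EA_0^4=O(N^{-2})$.

Since $h_0^2=1-2h_0/\sqrt3$, a law under which $h_0$ has mean $A$ gives it the variance
$$s(A)=1-2A/\sqrt3-A^2\ge\tfrac12-2A^2 .$$

**Reduction for (i) and (ii).** Given $\Pi^N$, the mean of $S_{N,k}(h)$ is $B_N=\sqrt N\beta^k\Pi^Nh$. The variables $h_0(\boldsymbol\xi^j_t[k])$ that enter $S_{N,k}(h)$ are bounded and conditionally independent; in (ii) this holds because (2) is a product measure. So $S_{N,k}(h)-B_N$ is bounded in $L^2$.

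Suppose $S_{N,k}(h)\xrightarrow{\mathcal D}\mathcal N(0,1)$. Then $(B_N)$ is tight, and the conditional variance of $S_{N,k}(h)$ tends to $1$ in probability. Indeed, it equals $s(B_N/\sqrt N)$ in (i), and it is an average of copies of $s(\beta^kA_0)$ in (ii). Lyapunov's theorem, applied conditionally, gives
$$\mathbb Ee^{\mathrm iuS_{N,k}(h)}=e^{-u^2/2}\,\mathbb Ee^{\mathrm iuB_N}+o(1).$$
Hence $B_N\to0$ in probability. If also $\mathbb EB_N^4\le C(\mathbb EB_N^2)^2$, the Paley–Zygmund inequality forces $\mathbb EB_N^2\to0$. It remains to estimate these two moments.

**(i)** Let $A_t$ be the weighted mean of $h_0$ over the time-$0$ ancestors of the particles at time $t$. Then $A_T=\Pi^Nh$. The weights at time $t\ge1$ are independent of the past and of the ancestor indices. So $(A_t)$ is a martingale, and
$$\mathbb E(A_t-A_{t-1})^2=\mathbb E\Big[\sum_i(\omega_t^i)^2\Big]\,\mathbb Es(A_{t-1})\ge\frac1N\Big(\frac12-2\,\mathbb EA_T^2\Big).$$
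Summing over $t$ and using $n\le N$ gives $\mathbb EA_T^2\ge cn/N$ with $c>0$.

As $\omega_t^i\le3/N$, the increments have fourth moments $O(N^{-2})$. Burkholder's inequality gives $\mathbb EA_T^4\le C(n/N)^2$. Thus $\mathbb EB_N^2$ has exact order $n\beta^{2k}$, and the fourth moment condition holds.

**(ii)** Here $B_N$ is $\beta^k\sqrt{N/n}$ times a sum of $n$ independent copies of $A_0$. The $L^2$ and $L^4$ norms of this sum both have exact order $\sqrt{n/N}+n/N$. So $\mathbb EB_N^2$ has exact order $(1+n/N)\beta^{2k}$, and the fourth moment condition holds.

**(iii)** In Model II, $w_t=1$ in (3). Since $x_0$ is centred with unit variance, $\sigma^2(f)\ge n\langle f,x_0\rangle^2$. The Gibbs updates act on coordinates by
$$P_0x_0=\tfrac12x_1,\qquad P_tx_t=\tfrac25(x_{t-1}+x_{t+1})\quad(0<t<T),\qquad P_Tx_T=\tfrac12x_{T-1}.$$
So $Q$ preserves linear forms with nonnegative coefficients, and the coefficient of $x_0$ in $Qx_0$ is at least $1/5$. Since $\langle x_t,x_0\rangle\ge0$ for all $t$, we get $\langle Q^kx_0,x_0\rangle\ge5^{-k}$.

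By Proposition 2, $S_{N,k}(x_0)$ has a centred Gaussian limit with variance at least $1+25^{-k}n$. For an independent sample the limiting variance is $1$. The distance between $\mathcal N(0,s)$ and $\mathcal N(0,1)$ increases with $s\geq1$, so lower semicontinuity of total variation gives the result. $\square$

## References

Ahlswede, R. and P. Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab. 4*, 925–939.

Blanca, A. and M. T. Rafid (2026). Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750.

Caputo, P., G. Menz, and P. Tetali (2015). Approximate tensorization of entropy at high temperature. *Ann. Fac. Sci. Toulouse Math. 24*, 691–716.

Cérou, F., P. Del Moral, and A. Guyader (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist. 47*, 629–649.

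Chan, H. P. and T. L. Lai (2013). A general theory of particle filters in hidden Markov models and some applications. *Ann. Statist. 41*, 2877–2904.

Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist. 32*, 2385–2411.

Dau, H.-D. and N. Chopin (2023). On backward smoothing algorithms. *Ann. Statist. 51*. arXiv:2207.00976.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Del Moral, P., A. Doucet, and S. S. Singh (2010). A backward particle interpretation of Feynman–Kac formulae. *ESAIM Math. Model. Numer. Anal. 44*, 947–975.

Douc, R., A. Garivier, E. Moulines, and J. Olsson (2011). Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab. 21*, 2109–2145.

Doucet, A., S. Godsill, and C. Andrieu (2000). On sequential Monte Carlo sampling methods for Bayesian filtering. *Stat. Comput. 10*, 197–208.

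Dubarry, C. and R. Douc (2011). Particle approximation improvement of the joint smoothing distribution with on-the-fly variance estimation. arXiv:1107.5524.

Dubarry, C. and S. Le Corff (2013). Non-asymptotic deviation inequalities for smoothed additive functionals in nonlinear state-space models. *Bernoulli 19*. arXiv:1012.4183.

Gilks, W. R. and C. Berzuini (2001). Following a moving target—Monte Carlo inference for dynamic Bayesian models. *J. Roy. Statist. Soc. B 63*, 127–146.

Godsill, S. J., A. Doucet, and M. West (2004). Monte Carlo smoothing for nonlinear time series. *J. Am. Statist. Assoc. 99*, 156–168.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Janati El Idrissi, Y., S. Le Corff, and Y. Petetin (2024). Variance estimation for sequential Monte Carlo algorithms: a backward sampling approach. *Bernoulli 30*. arXiv:2204.01401.

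Karjalainen, J., A. Lee, S. S. Singh, and M. Vihola (2023). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

Kitagawa, G. (1996). Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *J. Comput. Graph. Statist. 5*, 1–25.

Le Fay, Y., N. Chopin, and M. Vihola (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Lee, A. and N. Whiteley (2018). Variance estimation in the particle filter. *Biometrika 105*, 609–625.

Marion, J., J. Mathews, and S. C. Schmidler (2023). Finite-sample complexity of sequential Monte Carlo estimators. *Ann. Statist. 51*. arXiv:1803.09365.

Nair, C. (2014). Equivalent formulations of hypercontractivity using information measures. In *International Zurich Seminar on Communications*.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Schweizer, N. (2012). Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv:1204.2382.

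Tierney, L. (1994). Markov chains for exploring posterior distributions. *Ann. Statist. 22*, 1701–1728.

Zegarlinski, B. (1990). Log-Sobolev inequalities for infinite one-dimensional lattice systems. *Comm. Math. Phys. 133*, 147–162.
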